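# Scaled Nuclear Norm Recovery for Arbitrary Linear Structures with Applications to System Realization and Moment Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be any linear space of real $p\times q$ matrices. Let $\delta(r)$ be the dimension of the set of matrices of rank at most $r$ in $L$, and let $\hat\delta$ be the least concave majorant of $\delta$. We prove that there are invertible matrices $P$ and $Q$, depending only on $L$, with the following property: with high probability, minimizing the nuclear norm of $PXQ^T$ over $L$ recovers every $X\in L$ of rank at most $r$ from $O(\hat\delta(r)+r\log((p+q)/r))$ Gaussian measurements of $PXQ^T$. Recovery is stable in the scaled Frobenius norm. Given an integer basis of $L$, polynomially many eigenvalue decompositions produce $P$ and $Q$. No method succeeds with fewer than $\delta(r)$ linear measurements. At a given rank $\hat\delta$ can be much larger than $\delta$, but the two agree within a factor of two for direct sums of sufficiently many copies of $L$. For block Hankel matrices with $N$ distinct $n_y\times n_u$ blocks and comparable numbers of block rows and columns, the bound is $O(r(n_u+n_y+\log(eN/r)))$.

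**Key words.** rank minimization, nuclear norm, linear structure, Hankel matrix, operator scaling, system realization

**AMS subject classifications.** 90C25, 15A83, 60B20, 93B15, 94A12

## 1. Introduction

Many modeling problems ask for a matrix of low rank inside a known linear space. Fazel, Pong, Sun, and Tseng [12] placed such problems in one framework, replaced the rank by the nuclear norm, and developed first-order methods for the result. They closed by asking when this heuristic is guaranteed to succeed, and how far a Hankel structure reduces the number of random measurements it needs.

Answers are known for particular structures. Unstructured $p\times q$ matrices of rank $r$ can be recovered from $O(r(p+q))$ Gaussian measurements [7, 23]. For Hankel matrices generated by $N$ numbers, Cai, Qu, Xu, and Ye [5] obtained $O(r\log^2N)$ suitably weighted Gaussian measurements. Sun, Oymak, and Fazel [24] extended this to systems with several inputs, and showed that unweighted measurements can be much less effective. Chen and Chi [9] treated sampled entries under an incoherence condition. A general theory [8] reduces such questions to a Gaussian width, which must then be estimated for each structure.

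This paper gives one bound for all structures. A *structure* is a subspace $L\subseteq\mathbb R^{p\times q}$ of dimension $d\ge1$. Its number of *degrees of freedom* at rank $s=0,1,2,\dots$ is

$$\delta(s):=\dim\{X\in L:\ \operatorname{rank}X\le s\},$$

the dimension of a real algebraic set. We write $\hat\delta$ for the least concave function on $[0,\infty)$ that majorizes $\delta$.

The rank is unchanged by the substitution $X\mapsto PXQ^T$ with $P,Q$ invertible, but the nuclear norm is not. We call $(P,Q)$ a *scaling*. With the right scaling, the convex relaxation of the rank needs essentially the concave majorant of the degrees of freedom.

### 1.1. Motivating structures

*System realization.* The Markov parameters of a linear system of order $r$, with $n_u$ inputs and $n_y$ outputs, form a block Hankel matrix of rank at most $r$. The system has about $r(n_u+n_y)$ parameters, however long the impulse response is.

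*Moment matrices.* The matrix $(y_{\mathbf a+\mathbf b})$ of moments of an $r$-atomic measure has rank at most $r$. Multilevel Hankel and Toeplitz matrices have the same form with other index sets.

*Sparsity.* On diagonal matrices the nuclear norm is the $\ell_1$ norm. Other support patterns give group sparsity and unstructured low rank.

### 1.2. Contributions

Fix a scaling. Let $G_1,\dots,G_m$ be independent $p\times q$ matrices with independent standard normal entries, and put $\mathcal A(X):=(\langle G_i,PXQ^T\rangle)_{i=1}^m$. Given $b\in\mathbb R^m$ and $\epsilon\ge0$, consider

$$\min_{Z\in L}\ \|PZQ^T\|_*\quad\text{s.t.}\quad\|\mathcal A(Z)-b\|\le\epsilon. \tag{1.1}$$

Throughout, $n:=p+q$.

**Theorem 1.1.** *Every structure $L$ has a scaling, depending only on $L$, with the following property. Let $1\le r\le\min\{p,q\}$, $t\ge1$, and*

$$m\ge C\Big(\hat\delta(r)+\min\{r,\hat\delta(r)\}\log\frac{en}{r}+t^2\Big), \tag{1.2}$$

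*where $C$ is an absolute constant. Then, with probability at least $1-e^{-t^2/2}$, for all $X\in L$, $b$, and $\epsilon$ with $\|\mathcal A(X)-b\|\le\epsilon$, every solution $\hat X$ of (1.1) satisfies*

$$\|P(\hat X-X)Q^T\|_F\le\frac{4\epsilon}{\sqrt m}+\frac1{\sqrt r}\sum_{i>r}\sigma_i(PXQ^T). \tag{1.3}$$

*In particular, when $\epsilon=0$, every $X\in L$ of rank at most $r$ is recovered exactly.*

*If $L$ is given by a basis with integer entries of magnitude at most $2^h$, such a scaling is found in $O(n^2(h+\log n))$ iterations. Each consists of one orthonormalization and two symmetric eigenvalue decompositions, in exact arithmetic.*

Nothing is assumed about $L$, and no separation or incoherence is assumed about $X$. Any decoder needs $\delta(r)$ measurements. Hence (1.2), with $t$ fixed, is optimal up to an absolute constant whenever $\delta(r)$ is comparable to $\hat\delta(r)$ and is at least $r\log(en/r)$.

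The theorem has three limitations. The measurements are Gaussian in the scaled coordinates. The error is measured in those coordinates, and $P,Q$ may be exponentially ill conditioned. Finally, (1.2) is not the exact threshold for every structure at every rank; section 5 examines the gap between $\delta$ and $\hat\delta$.

The proof has two parts. The first is a min–max theorem (Theorem 3.1), which identifies $\hat\delta$, within a factor of four, with a spectral quantity minimized over scalings. Its tools come from operator and tensor scaling [4, 15, 16] and from Barthe's work on the Brascamp–Lieb inequality [3]. Derksen's $G$-stable rank [11] is a related link between spectra and algebraic rank. Weighted nuclear norms have been used before to compensate for nonuniform sampling [22], whereas our weights are determined by the structure alone.

The second part is a moment bound for Gaussian matrices with correlated entries (Lemma 4.1). It is the reason that the logarithm in (1.2) multiplies only $r$.

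Section 2 introduces the spectral quantity, and section 3 gives the algorithm that minimizes it. Section 4 proves Theorem 1.1. Section 5 contains lower bounds, section 6 treats the structures above, and section 7 concludes. Appendix A proves the estimate behind the iteration count.

### 1.3. Notation

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_{S_k}$ is their $\ell_k$ norm. Projections are orthogonal. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Basic problem formulations

The function $\hat\delta$ is concave, nondecreasing, and piecewise linear, and it equals $\delta$ at its vertices. Since $\hat\delta(0)=0$ and $\hat\delta(n)=d$, it is subadditive and

$$\hat\delta(r)\ge rd/n,\qquad 0\le r\le n. \tag{2.1}$$

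Given a scaling, let $\tilde B_1,\dots,\tilde B_d$ be an orthonormal basis of $\tilde L:=PLQ^T$. The *marginals* are

$$\rho:=\sum_l\tilde B_l\tilde B_l^T,\qquad\rho':=\sum_l\tilde B_l^T\tilde B_l.$$

They do not depend on the choice of orthonormal basis. Let $\Phi_s=\Phi_s(P,Q)$ be the sum of the $s$ largest eigenvalues of $\rho$ plus the sum of the $s$ largest eigenvalues of $\rho'$. If a marginal has fewer than $s$ eigenvalues, we take all of them.

**Lemma 2.1.** *Let $s\ge0$ be an integer.*

(a) *There are a subspace $L_s\subseteq L$ of dimension $\delta(s)$ and projections $\Pi,\Pi'$ of rank at most $s$ such that $(I-\Pi)Z(I-\Pi')=0$ for all $Z\in L_s$. In particular, the elements of $L_s$ have rank at most $2s$.*

(b) *Every scaling satisfies $\hat\delta(s)\le\Phi_s$.*

*Proof.* The set defining $\delta(s)$ is a finite union of semialgebraic sets on which the rank is constant. One of them contains a smooth manifold of dimension $\delta(s)$. Let $L_s$ be its tangent space at a point $X$, and let $\Pi,\Pi'$ project onto the column and row spaces of $X$. Every tangent vector $Z$ at $X$ to the manifold of matrices of the same rank satisfies $(I-\Pi)Z(I-\Pi')=0$. This proves (a).

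Since $\delta$ is unchanged by scaling, we may apply (a) to $\tilde L$. Each $Z\in\tilde L_s$ satisfies $\|Z\|_F^2\le\|\Pi Z\|_F^2+\|Z\Pi'\|_F^2$. Sum over an orthonormal basis of $\tilde L_s$, and extend that basis to one of $\tilde L$. This gives

$$\delta(s)\le\operatorname{tr}(\Pi\rho)+\operatorname{tr}(\Pi'\rho')\le\Phi_s.$$

The piecewise linear interpolant of $s\mapsto\Phi_s$ is concave, and (b) follows. □

## 3. Algorithm

The following iteration damps the directions in which the marginals are largest.

> **Damping iteration.**
>
> **Step 0.** Take a basis $B_1,\dots,B_d$ of $L$ and $\eta\in(0,\frac12)$. Set $P=I$, $Q=I$.
>
> **Step 1.** Select $r\in\{1,\dots,\min\{p,q\}\}$. Let $\Pi$ and $\Pi'$ project onto $r$ leading eigenvectors of the current marginals $\rho$ and $\rho'$. Update
> $$P\leftarrow e^{-\eta\Pi}P,\qquad Q\leftarrow e^{-\eta\Pi'}Q.$$
>
> **Step 2.** Stop, or repeat Step 1.

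The rules for selecting $r$ and for stopping are given in section 3.2.

**Theorem 3.1.**

(a) *For every structure and every $\varepsilon>0$, some scaling satisfies $\Phi_r\le(4+\varepsilon)\hat\delta(r)$ simultaneously for all $1\le r\le\min\{p,q\}$.*

(b) *If the $B_l$ have integer entries of magnitude at most $2^h$, then $O(n^2(h+\log n))$ iterations produce a scaling with $\Phi_r\le36\,\hat\delta(r)$ for all such $r$.*

### 3.1. Volume estimates

We follow the logarithmic volume

$$F(P,Q):=\tfrac12\log\det\big(\langle PB_lQ^T,PB_{l'}Q^T\rangle\big)_{l,l'=1}^d.$$

Write the singular values of $P$ and $Q$ as $e^{-\alpha_i}$ and $e^{-\beta_j}$, with $\alpha_1\ge\dots\ge\alpha_p$ and $\beta_1\ge\dots\ge\beta_q$. We seek nonnegative nonincreasing sequences $c,c'$ and a number $K$ such that

$$F(P,Q)\ge-\sum_ic_i\alpha_i-\sum_jc'_j\beta_j-K \tag{3.1}$$

for all invertible contractions $P,Q$.

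**Lemma 3.2.** *Suppose that (3.1) holds. Consider $T$ iterations, with selected ranks $r_0,\dots,r_{T-1}$ and iterates $(P_t,Q_t)$. Then*

$$(1-2\eta)\sum_{t<T}\Phi_{r_t}(P_t,Q_t)\le\sum_{t<T}\sum_{i\le r_t}(c_i+c'_i)+\frac{F(I,I)+K}{\eta}. \tag{3.2}$$

*Proof.* In one iteration, let $\mathcal D(Z):=\Pi Z+Z\Pi'$. This map is self-adjoint, its spectrum lies in $[0,2]$, and $\sum_l\langle\tilde B_l,\mathcal D\tilde B_l\rangle=\Phi_r$. The update applies $e^{-\eta\mathcal D}$ to $\tilde L$. It therefore changes $F$ by $\frac12\log\det M$, where $M_{ll'}=\langle\tilde B_l,e^{-2\eta\mathcal D}\tilde B_{l'}\rangle$.

We have $\log\det M\le\operatorname{tr}(M-I)$, and $e^{-2\eta z}-1\le-\frac12(1-e^{-4\eta})z$ on $[0,2]$ by convexity. Thus $F$ decreases by at least

$$\tfrac14(1-e^{-4\eta})\Phi_r\ge\eta(1-2\eta)\Phi_r.$$

The matrix $P_T^{-1}$ is a product of $T$ factors $e^{\eta\Pi}$. Horn's inequalities for singular values of products [19, Theorem 3.3.4] give $\sum_{i\le k}\alpha_i\le\eta\sum_t\min\{k,r_t\}$ for every $k$. Summation by parts yields

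$$\sum_ic_i\alpha_i\le\eta\sum_t\sum_{i\le r_t}c_i,$$

and likewise for $Q_T$. Now apply (3.1) at $(P_T,Q_T)$. □

The next lemma is where the degrees of freedom enter.

**Lemma 3.3.** *Inequality (3.1) holds with $c_i=c'_i=2(\hat\delta(i)-\hat\delta(i-1))$ and some finite $K$.*

*Proof.* Left orthogonal factors do not affect $F$. So take $P=\operatorname{diag}(e^{-\alpha})U$ and $Q=\operatorname{diag}(e^{-\beta})V$, with $U,V$ orthogonal and $\alpha,\beta\ge0$.

Let $M(U,V)$ be the $pq\times d$ matrix with columns $\operatorname{vec}(UB_lV^T)$, and give its row $(i,j)$ the weight $\alpha_i+\beta_j$. By the Cauchy–Binet formula, every set $S$ of $d$ rows satisfies

$$F(P,Q)\ge\log|\det M_S(U,V)|-\sum_{(i,j)\in S}(\alpha_i+\beta_j). \tag{3.3}$$

Each orthogonal pair $(U_0,V_0)$ has a neighborhood on which all the minors that are nonzero at $(U_0,V_0)$ stay bounded away from zero. Finitely many of these neighborhoods cover $O(p)\times O(q)$. Hence there is a $K$ such that every $(U,V)$ has an associated pair $(U_0,V_0)$ for which

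$$\det M_S(U_0,V_0)\ne0\quad\Longrightarrow\quad|\det M_S(U,V)|\ge e^{-K}.$$

Choose $S$ by scanning the rows of $M(U_0,V_0)$ in order of increasing weight, keeping each row that is independent of the earlier ones. The number of kept rows of weight at least $u>0$ equals the dimension of

$$\{X\in L:\ (U_0XV_0^T)_{ij}=0\ \text{ whenever }\alpha_i+\beta_j<u\}.$$

Put $N_\alpha(s):=\#\{i:\alpha_i\ge s\}$, and define $N_\beta$ likewise. For $X$ in this subspace, $U_0XV_0^T$ is supported in the union of $N_\alpha(u/2)$ rows and $N_\beta(u/2)$ columns. The dimension is therefore at most

$$\delta\big(N_\alpha(u/2)+N_\beta(u/2)\big)\le\hat\delta(N_\alpha(u/2))+\hat\delta(N_\beta(u/2)).$$

Integrating over $u$ gives

$$\sum_{(i,j)\in S}(\alpha_i+\beta_j)\le2\int_0^\infty\big[\hat\delta(N_\alpha(s))+\hat\delta(N_\beta(s))\big]\,ds=\sum_ic_i\alpha_i+\sum_jc'_j\beta_j.$$

Substitute this into (3.3). □

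Compactness gives no bound on $K$. For integer data we use a second estimate, proved in Appendix A.

**Lemma 3.4.** *Suppose that the $B_l$ have integer entries. Let $c$ and $c'$ be the eigenvalues, in nonincreasing order, of the marginals of any one scaling. Then (3.1) holds with $K=d\log(d\sqrt{pq})$.*

### 3.2. Proof of Theorem 3.1

(a) Choose $\eta$ with $(1-2\eta)(4+\varepsilon)>4$. Iterate as long as some $r$ has $\Phi_r>(4+\varepsilon)\hat\delta(r)$, and select such an $r$. By Lemmas 3.2 and 3.3,

$$\big[(1-2\eta)(4+\varepsilon)-4\big]\sum_{t<T}\hat\delta(r_t)\le\frac{F(I,I)+K}{\eta}.$$

By (2.1), the iteration stops.

(b) Take $\eta=1/10$, and apply Lemma 3.4 to a scaling from (a) with $\varepsilon=0.4$. Hadamard's inequality and $d\le pq\le n^2$ give $F(I,I)+K\le d(h+4\log n)$. Put $T_0:=\lceil25n(h+4\log n)\rceil$. By (3.2), every run satisfies

$$\sum_{t<T}\big[0.8\,\Phi_{r_t}(P_t,Q_t)-4.4\,\hat\delta(r_t)\big]\le0.4\,T_0\,d/n. \tag{3.4}$$

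First, for each $r$, perform a separate run of $T_0$ iterations with $r_t=r$. Let $\tau_r$ be the smallest value of $\Phi_r$ in that run. Lemma 2.1(b), (2.1), and (3.4) give

$$\hat\delta(r)\le\tau_r\le6\,\hat\delta(r).$$

Then perform one more run, selecting any $r$ with $\Phi_r>6\tau_r$ and stopping when there is none. Each term in (3.4) exceeds $0.4\,d/n$, so this run has at most $T_0$ iterations. At its end, $\Phi_r\le36\,\hat\delta(r)$ for all $r$. □

The computed matrices have condition numbers at most $e^{T_0/10}$.

## 4. Recovery guarantees

### 4.1. A moment bound

**Lemma 4.1.** *Let $Y=\sum_ig_iA_i$, where the $A_i$ are real symmetric $n\times n$ matrices and the $g_i$ are independent standard normal variables. Put*

$$\sigma^2:=\Big\|\sum_iA_i^2\Big\|,\qquad v:=\max_{\|x\|=1}\Big\|\sum_ix_iA_i\Big\|_F,\qquad\tau:=\min\{\sigma^2,v^2\}.$$

*Then $\mathbb E\operatorname{tr}Y^{2k}\le n\,\big(4(\sigma^2+k\tau)\big)^k$ for every integer $k\ge1$.*

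The lemma implies $\mathbb E\|Y\|\le C(\sigma+v\sqrt{\log n})$. For independent entries, this is a result of Bandeira and van Handel [2]. For general covariance, the closest bound we know has $(\log n)^{3/2}$ in place of $\sqrt{\log n}$ [1]. The proof splits $Y$ into creation and annihilation operators, as Haagerup and Pisier [18] do in the free setting. We include it in full and make no claim of priority for the lemma.

*Proof.* We first show that any vectors $\xi_i\in\mathbb R^n$ satisfy

$$\sum_{i,j}(A_i\xi_j)^T(A_j\xi_i)\le\tau\sum_i\|\xi_i\|^2. \tag{4.1}$$

By the Cauchy–Schwarz inequality, the left side is at most $\sum_{i,j}\|A_i\xi_j\|^2\le\sigma^2\sum_j\|\xi_j\|^2$. For the other bound, set $E^c:=\sum_i(\xi_i)_cA_i$ for $c=1,\dots,n$. The left side of (4.1) then equals

$$\sum_{a,b,c}E^c_{ba}E^a_{bc}\le\sum_c\|E^c\|_F^2\le v^2\sum_i\|\xi_i\|^2.$$

Now consider $\mathbb R^n$-valued polynomials $\psi(g)$, with the inner product $\langle\psi,\chi\rangle:=\mathbb E\,\psi^T\chi$. The adjoint of the partial derivative $\partial_i$ is $\partial_i^*=g_i-\partial_i$. The commutator $\partial_i\partial_j^*-\partial_j^*\partial_i$ is the identity if $i=j$ and zero otherwise. If $\psi$ has degree at most $s$, its Hermite expansion shows that $\sum_i\|\partial_i\psi\|^2\le s\|\psi\|^2$.

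Multiplication by $Y$ is $D+D^*$, where $D:=\sum_iA_i\partial_i$. For $\psi$ of degree at most $s$, the commutation relation and (4.1) give

$$\|D^*\psi\|^2=\sum_i\|A_i\psi\|^2+\sum_{i,j}\langle A_i\partial_j\psi,A_j\partial_i\psi\rangle\le(\sigma^2+s\tau)\|\psi\|^2.$$

The polynomial $D\psi$ also has degree at most $s$, so

$$\|D\psi\|^2=\langle\psi,D^*D\psi\rangle\le(\sigma^2+s\tau)^{1/2}\|\psi\|\,\|D\psi\|.$$

Therefore $\|Y\psi\|\le2(\sigma^2+s\tau)^{1/2}\|\psi\|$. Apply this $k$ times, starting from each standard basis vector $e_a$, and use $\mathbb E\operatorname{tr}Y^{2k}=\sum_a\|Y^ke_a\|^2$. □

### 4.2. The Gaussian width

For a given scaling, define

$$\mathcal K_r:=\{Z\in\tilde L:\ \|Z\|_F\le1,\ \|Z\|_*\le\sqrt r\},\qquad w_r:=\mathbb E\sup_{Z\in\mathcal K_r}\langle G,Z\rangle,$$

where $G=\sum_lg_l\tilde B_l$ is a standard Gaussian element of $\tilde L$.

**Proposition 4.2.** *For every scaling and $1\le r\le\min\{p,q\}$,*

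$$w_r^2\le C\big(\Phi_r+\min\{r,\Phi_r\}\log(en/r)\big).$$

*Proof.* Let $\Pi,\Pi'$ project onto $r$ leading eigenvectors of $\rho,\rho'$, and put $G':=(I-\Pi)G(I-\Pi')$. Then

$$\mathbb E\|G-G'\|_F^2\le\operatorname{tr}(\Pi\rho)+\operatorname{tr}(\Pi'\rho')=\Phi_r,$$

so $G-G'$ contributes at most $\sqrt{\Phi_r}$ to $w_r$.

All remaining eigenvalues of the marginals are at most $\Phi_r/r$. Hence the symmetric matrix

$$Y=\begin{pmatrix}0&G'\\G'^T&0\end{pmatrix}$$

has $\sigma^2\le\Phi_r/r$. It has $v^2\le2$, because the $\tilde B_l$ are orthonormal.

Let $k:=\lceil\log(en/r)\rceil$. For $Z\in\mathcal K_r$, Hölder's inequality gives

$$\langle G',Z\rangle\le\|G'\|_{S_{2k}}\|Z\|_*^{1-1/k}\|Z\|_F^{1/k}\le r^{1/2-1/(2k)}\|Y\|_{S_{2k}}.$$

Since $(n/r)^{1/(2k)}\le\sqrt e$, Lemma 4.1 yields

$$w_r\le\sqrt{\Phi_r}+2\sqrt e\,\big(\Phi_r+k\min\{\Phi_r,2r\}\big)^{1/2}.\qquad\square$$

### 4.3. Proof of Theorem 1.1

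The following statement holds for every scaling. Together with Theorem 3.1, it proves Theorem 1.1.

**Theorem 4.3.** *Fix any scaling, $1\le r\le\min\{p,q\}$, and $t\ge1$. If*

$$m\ge C\big(\Phi_r+\min\{r,\Phi_r\}\log(en/r)+t^2\big),$$

*then the conclusion (1.3) holds for all $X,b,\epsilon$ as in Theorem 1.1, with probability at least $1-e^{-t^2/2}$.*

*Proof.* The argument is the standard one; see [8]. Put $\mathcal G(Z):=(\langle G_i,Z\rangle)_i$. Gordon's theorem [17] states that a closed subset $S$ of the unit sphere of $\tilde L$ satisfies

$$\min_{Z\in S}\|\mathcal G(Z)\|\ge\sqrt{m-1}-\mathbb E\sup_{Z\in S}\langle G,Z\rangle-t$$

with probability at least $1-e^{-t^2/2}$. Take $S$ to be the set of unit vectors with $\|Z\|_*\le4\sqrt r$, which is contained in $4\mathcal K_r$. By Proposition 4.2, for $C$ large enough we have, on this event,

$$\|\mathcal G(Z)\|\ge\tfrac12\sqrt m\,\|Z\|_F\quad\text{for all }Z\in\tilde L\text{ with }\|Z\|_*\le4\sqrt r\|Z\|_F. \tag{4.2}$$

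Let $W:=PXQ^T$, $Z:=P(\hat X-X)Q^T$, and $\theta:=\sum_{i>r}\sigma_i(W)$. Optimality of $\hat X$ and Mirsky's inequality [19, Theorem 3.4.5] give

$$\|W\|_*\ge\|W+Z\|_*\ge\sum_i|\sigma_i(W)-\sigma_i(Z)|.$$

Hence $\sum_{i>r}\sigma_i(Z)\le\sum_{i\le r}\sigma_i(Z)+2\theta$, and so $\|Z\|_*\le2\sqrt r\|Z\|_F+2\theta$.

If $\|Z\|_*>4\sqrt r\|Z\|_F$, it follows that $\|Z\|_F\le\theta/\sqrt r$. Otherwise (4.2) applies, and $\|\mathcal G(Z)\|\le2\epsilon$ gives $\|Z\|_F\le4\epsilon/\sqrt m$. □

## 5. Lower bounds

The logarithm cannot be removed from Theorem 4.3. For diagonal matrices and $P=Q=I$ we have $\Phi_r=2r$, while $\ell_1$ minimization needs a number of measurements of order $r\log(n/r)$ [14]. We now examine the other term, and the need for a scaling.

### 5.1. The concave majorant

**Proposition 5.1.** *Let $1\le r\le\min\{p,q\}$.*

(a) *If a linear map into $\mathbb R^m$ is injective on the matrices of rank at most $r$ in $L$, then $m\ge\delta(r)$.*

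(b) *Let $\delta_k$ count the degrees of freedom of the block diagonal sum of $k$ independent copies of $L$. If $k\ge2n/r$, then*

$$\tfrac12k\hat\delta(r)\le\delta_k(kr)\le\hat\delta_k(kr)\le k\hat\delta(r).$$

(c) *Every scaling satisfies $w_r^2\ge\hat\delta(r)/8$.*

*Proof.* An injective semialgebraic map preserves dimension, which gives (a). For the other parts, choose integers $s_1\le r\le s_2$ and $\theta\in[0,1]$ with

$$r=\theta s_1+(1-\theta)s_2,\qquad\hat\delta(r)=\theta\delta(s_1)+(1-\theta)\delta(s_2).$$

(b) We have $\delta_k(R)=\max\{\sum_{i=1}^k\delta(u_i):\sum_iu_i\le R\}$. Thus $k\hat\delta(R/k)$ is a concave majorant of $\delta_k$. Giving rank $s_1$ to $\lceil\theta k\rceil$ copies and rank $s_2$ to the others shows that $\delta_k(kr)\ge k\hat\delta(r)-d$. By (2.1), $d\le k\hat\delta(r)/2$.

(c) Since $1-\theta\le r/s_2$, some $s\ge1$ satisfies $\delta(s)\min\{1,r/s\}\ge\hat\delta(r)/2$. By Lemma 2.1(a), $\mathcal K_r$ contains a Euclidean ball of dimension $\delta(s)$ and radius $\min\{1,\sqrt{r/(2s)}\}$. A standard Gaussian vector in dimension $D\ge1$ has mean length at least $\sqrt{D/2}$. Hence $w_r^2\ge\frac14\delta(s)\min\{1,r/s\}$. □

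The ratio $n/r$ is unchanged under direct sums. So for every $L$ and $r$, the first term of (1.2) is the true cost per copy, up to a constant, of recovering many copies under a joint rank budget. Part (c), Theorem 3.1, and Proposition 4.2 also determine the least value of $w_r^2$ over all scalings, up to a constant factor and the logarithmic term.

For a single copy, efficient methods with moderate precision cannot in general attain $\delta$.

**Proposition 5.2.** *Assume that 3-SAT in $\nu$ variables has no randomized algorithm with running time $2^{o(\nu)}$. Consider structures $L\subseteq\mathbb R^{p\times p}$, given by integer bases, whose rank-one matrices lie on at most one line. There is no pair of polynomial-time algorithms such that, for every such $L$,*

- *the first produces $o(p/\log p)$ measurement matrices with integer entries of size $p^{O(1)}$, and*
- *the second recovers every integer rank-one $X\in L$ from its measurements.*

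For these structures $\delta(1)\le1$ and $\hat\delta(1)\le2p$.

*Proof.* By isolation [6] and sparsification [20], it suffices to decide, in time $2^{o(\nu)}$, formulas with $O(\nu)$ clauses and at most one satisfying assignment.

Introduce one variable per clause, equal to the product of the negations of two of its literals. The formula becomes a system of quadratic equations in $p-1=O(\nu)$ Boolean variables, with at most one solution. Homogenize with a variable $u_0$, and include the equations $u_i^2=u_0u_i$. Replace each product $u_iu_j$ by the entry $X_{ij}$ of a symmetric matrix. This defines $L$.

The rank-one elements of $L$ are the nonzero multiples of $uu^T$, where $u_0=1$ and $u$ is the Boolean solution. With $m=o(p/\log p)$ measurements, the measurement vector of $uu^T$ has only $p^{O(m)}=2^{o(\nu)}$ possible values. Run the decoder, with a time limit, on each of them and test its output. □

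### 5.2. The need for scaling

Let $L$ consist of the $(q+1)\times q$ matrices

$$X(y)=\begin{pmatrix}\operatorname{diag}(y)\\ My^T\end{pmatrix},\qquad M=3q^2.$$

The rank of $X(y)$ is the number of nonzero entries of $y$. Thus $\hat\delta(r)=r$ for $r\le q$, and Theorem 1.1 recovers all rank-one elements from $O(\log(2q))$ measurements.

The unscaled nuclear norm needs $q$ measurements, however they are chosen. Indeed, with fewer there is a unit vector $z$ such that $X(z)$ is in their kernel. Choose $i$ with $z_i^2\ge1/q$. Then $X(e_i-z_iz)$ has the same measurements as the rank-one matrix $X(e_i)$, and

$$\|X(e_i-z_iz)\|_*\le M\Big(1-\frac1{2q}\Big)+\sqrt q<M\le\|X(e_i)\|_*.$$

## 6. System realization and moment matrices

If $L$ consists of all matrices with a prescribed support, no scaling is needed. The marginals are diagonal and count the allowed entries in each row and column, so $\Phi_r\le2\delta(r)$. Theorem 4.3 then reproduces the usual bounds for sparse vectors, group-sparse vectors, and unstructured matrices. For Hankel-type structures, scaling helps.

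### 6.1. Moment matrices

Index the rows by $\mathbf a\in\mathbb N^{\nu+1}$ with $|\mathbf a|=k_1$, and the columns by $\mathbf b\in\mathbb N^{\nu+1}$ with $|\mathbf b|=k_2$. Let $L=\{(y_{\mathbf a+\mathbf b})\}$. Then

$$p=\binom{\nu+k_1}{\nu},\qquad q=\binom{\nu+k_2}{\nu},\qquad d=\binom{\nu+k_1+k_2}{\nu}.$$

Write $M(\mathbf a):=|\mathbf a|!/\prod_ia_i!$ for the multinomial coefficient.

**Lemma 6.1.** *The scaling $P=\operatorname{diag}(M(\mathbf a)^{1/2})$, $Q=\operatorname{diag}(M(\mathbf b)^{1/2})$ has marginals $\rho=(d/p)I$ and $\rho'=(d/q)I$.*

*Proof.* The natural basis matrices have disjoint supports, with at most one nonzero entry in each row and column. After scaling, the one indexed by $\mathbf c$ has squared norm $\sum_{\mathbf a+\mathbf b=\mathbf c}M(\mathbf a)M(\mathbf b)=M(\mathbf c)$. So $\rho$ is diagonal, with

$$\rho_{\mathbf a\mathbf a}=\sum_{\mathbf b}\frac{M(\mathbf a)M(\mathbf b)}{M(\mathbf a+\mathbf b)}.$$

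For $x$ uniform on the standard simplex, $\mathbb E\,x^{\mathbf c}=\big[M(\mathbf c)\binom{\nu+|\mathbf c|}{\nu}\big]^{-1}$. Also $\sum_{\mathbf b}M(\mathbf b)x^{\mathbf b}=1$. Hence $\rho_{\mathbf a\mathbf a}=d\,M(\mathbf a)\,\mathbb E\,x^{\mathbf a}=d/p$. The computation of $\rho'$ is the same. □

When $k_1=k_2=k$, we have $d/p=\prod_{i=1}^\nu(2k+i)/(k+i)\le2^\nu$. By Theorem 4.3, with this scaling,

$$O\big(r(2^\nu+\log(ep/r))\big)$$

Gaussian measurements recover all moment matrices of rank at most $r$ in $\nu$ variables, of any order $k$.

### 6.2. System realization

Let $H(y)=(y_{a+b})_{0\le a<j,\,0\le b<k}$ have blocks $y_0,\dots,y_{N-1}\in\mathbb R^{n_y\times n_u}$, where $N=j+k-1$.

**Corollary 6.2.** *Suppose that $j,k\ge N/3$, $1\le r\le\min\{j,k\}$, and $t\ge1$. Take*

$$P=\operatorname{diag}\Big(\tbinom{j-1}{a}^{1/2}\Big)\otimes I_{n_y},\qquad Q=\operatorname{diag}\Big(\tbinom{k-1}{b}^{1/2}\Big)\otimes I_{n_u}.$$

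*If*

$$m\ge C\big(r(n_u+n_y+\log(eN/r))+t^2\big),$$

*then, with probability at least $1-e^{-t^2/2}$, problem (1.1) with $\epsilon=0$ recovers every $H(y)$ of rank at most $r$, and (1.3) holds in general. No method can recover all these matrices from fewer than $r(n_u+n_y-1)$ linear measurements.*

*Proof.* Tensor the basis in Lemma 6.1, for $\nu=1$, with the standard basis of $\mathbb R^{n_y\times n_u}$. The marginals become $(n_uN/j)I$ and $(n_yN/k)I$, so $\Phi_r\le3r(n_u+n_y)$. Since $n\le N(n_u+n_y)$, Theorem 4.3 gives the upper bound.

For the lower bound, fix distinct real numbers $z_1,\dots,z_r$. Let $y_s=\sum_lz_l^sR_l$, where each $R_l$ has rank one. Then $\operatorname{rank}H(y)\le r$, and $y$ determines the $R_l$. Hence $\delta(r)\ge r(n_u+n_y-1)$. □

The count is optimal up to a constant once $n_u+n_y\ge\log(eN/r)$. Unstable systems and systems with close or repeated poles are included.

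The binomial weights vary exponentially, which may be undesirable with noisy data. Without them, each diagonal entry of $\rho/n_u$ and $\rho'/n_y$ is a partial sum of

$$\sum_{s=0}^{N-1}\frac{1}{\min\{s+1,\,j,\,k,\,N-s\}}=O(\log(eN)).$$

Theorem 4.3 therefore gives $O(r(n_u+n_y)\log(eN))$ Gaussian measurements of $H(y)$ for the unscaled nuclear norm.

The scalar case also covers frequency-domain data. For any fixed distinct real nodes, the square Loewner matrices are obtained from the Hankel matrices by a scaling [13]. They obey the same bound, independently of the nodes.

### 6.3. Arbitrary index sets

For general Hankel-type structures, $\hat\delta$ has a combinatorial description. Let $\Omega,\Gamma$ be finite nonempty subsets of an abelian group, and let $L=\{(y_{a+b})_{a\in\Omega,\,b\in\Gamma}\}$. Let $f(s)$ be the largest value of

$$|\Omega+\Gamma|-|\Omega'+\Gamma'|$$

over subsets $\Omega'\subseteq\Omega$ and $\Gamma'\subseteq\Gamma$ obtained by deleting at most $s$ points in total. Let $\hat f$ be the least concave majorant of $f$.

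**Corollary 6.3.** *For integers $1\le r\le\min\{p,q\}$ we have $\hat f(r)\le\hat\delta(r)\le4\hat f(r)$. Moreover, Theorem 1.1 holds for this structure with diagonal $P$ and $Q$.*

*Proof.* The matrices of $L$ that vanish on $\Omega'\times\Gamma'$ form a subspace of dimension $|\Omega+\Gamma|-|\Omega'+\Gamma'|$. Their rank is at most the number of deleted points. Hence $f\le\delta$.

As in Lemma 6.1, diagonal scalings have diagonal marginals. The damping iteration can therefore be run with diagonal projections. For diagonal $P,Q$, take $U_0=U$ and $V_0=V$ in the proof of Lemma 3.3 to be permutation matrices. The subspaces in that proof are then contained in subspaces of the kind just described, so the lemma holds for diagonal scalings with $\hat f$ in place of $\hat\delta$.

The proof of Theorem 3.1(a) now gives a diagonal scaling with $\Phi_r\le(4+\varepsilon)\hat f(r)$ for all $r$. Apply Lemma 2.1(b), letting $\varepsilon\to0$, and Theorem 4.3. The runs in the proof of Theorem 3.1(b) can also be kept diagonal. □

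## 7. Concluding remarks

For every linear structure, a scaled nuclear norm recovers low-rank matrices from a number of scaled Gaussian measurements governed by the concave majorant of the degrees of freedom. The additive logarithmic term has the same order as in sparse recovery. The scaling is computed once, from the structure alone, and (1.1) remains a nuclear norm problem with linear structure in the sense of [12].

Two questions remain. One is to find the best trade-off between the number of measurements and the condition numbers of $P$ and $Q$. The other is to find an analogue of $\hat\delta$ when the measurements are prescribed, for example when they are samples of the structure's own parameters.

## Appendix A. Proof of Lemma 3.4

The argument adapts the capacity bounds of Bürgisser et al. [4].

For a partition $\lambda$ of $t$, let $\Pi_\lambda$ be the corresponding isotypic projection for the action of the symmetric group on a $t$-fold tensor power. We use the spectrum estimation theorem [10, 21]. It states that, for a positive semidefinite matrix $\varrho$ of trace one, the probability distribution $\lambda\mapsto\operatorname{tr}(\Pi_\lambda\varrho^{\otimes t})$ concentrates, as $t\to\infty$, on partitions for which $\lambda/t$ tends to the ordered spectrum of $\varrho$.

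Form the integer tensor $\mathsf T:=\sum_lB_l\otimes e_l\in\mathbb R^p\otimes\mathbb R^q\otimes\mathbb R^d$. For a scaling $(P,Q)$, let $R$ be the inverse square root of the Gram matrix in the definition of $F$. Then $(P\otimes Q\otimes R)\mathsf T$ has norm $\sqrt d$ and marginals $\rho,\rho',I$, and $\det R=e^{-F(P,Q)}$.

Let $\mathsf T_*$ be this tensor for the scaling that defines $c,c'$. Apply spectrum estimation to the three marginals of $\mathsf T_*/\sqrt d$ and take a union bound. For all large $t$, we obtain partitions $\lambda,\mu,\nu$ of $t$ such that

$$(\Pi_\lambda\otimes\Pi_\mu\otimes\Pi_\nu)\mathsf T_*^{\otimes t}\ne0,\qquad\frac\lambda t\to\frac cd,\quad\frac\mu t\to\frac{c'}d,\quad\frac\nu t\to\Big(\frac1d,\dots,\frac1d\Big).$$

Let $\lambda'_1,\lambda'_2,\dots$ be the column lengths of $\lambda$. Define

$$W_\lambda:(\mathbb R^p)^{\otimes t}\to\bigotimes_s\wedge^{\lambda'_s}\mathbb R^p$$

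by taking exterior products of consecutive groups of factors. In the standard orthonormal bases, $W_\lambda$ has integer entries and norm $\prod_s(\lambda'_s!)^{1/2}\le p^{t/2}$. Its kernel is that of a column antisymmetrizer of $\lambda$. In the group algebra, $\Pi_\lambda$ lies in the two-sided ideal generated by that antisymmetrizer.

Define $W_\mu$ and $W_\nu$ in the same way. It follows that, for some permutations $\pi_1,\pi_2,\pi_3$ of the $t$ factors, the map

$$W:=W_\lambda\pi_1\otimes W_\mu\pi_2\otimes W_\nu\pi_3$$

does not annihilate $\mathsf T_*^{\otimes t}$. This map is equivariant under the three general linear groups, so $W\mathsf T^{\otimes t}\ne0$ as well. Being a nonzero integer vector, $W\mathsf T^{\otimes t}$ has norm at least one.

Now let $(P,Q)$ be arbitrary. Write the singular values of the associated $R$ as $e^{-\gamma_l}$, with $\gamma_1\ge\dots\ge\gamma_d$, so that $\sum_l\gamma_l=F(P,Q)$. The smallest singular value of $\bigotimes_s\wedge^{\lambda'_s}P$ is $\exp(-\sum_i\lambda_i\alpha_i)$, and similarly for $Q$ and $R$. By equivariance,

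$$(pqd)^{t/2}d^{t/2}\ge\big\|W\big((P\otimes Q\otimes R)\mathsf T\big)^{\otimes t}\big\|\ge\exp\Big(-\sum_i\lambda_i\alpha_i-\sum_j\mu_j\beta_j-\sum_l\nu_l\gamma_l\Big).$$

Take logarithms, multiply by $d/t$, and let $t\to\infty$. The result is

$$d\log(d\sqrt{pq})\ge-\sum_ic_i\alpha_i-\sum_jc'_j\beta_j-F(P,Q),$$

which is (3.1). □

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.

[2] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016), pp. 2479–2506.

[3] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math., 134 (1998), pp. 335–361.

[4] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, *Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes*, in Proceedings of FOCS, 2018.

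[5] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, *Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction*, Appl. Comput. Harmon. Anal., 41 (2016), pp. 470–490.

[6] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, *The complexity of Unique k-SAT: An isolation lemma for k-CNFs*, J. Comput. System Sci., 74 (2008), pp. 386–393.

[7] E. J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011), pp. 2342–2359.

[8] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012), pp. 805–849.

[9] Y. Chen and Y. Chi, *Robust spectral compressed sensing via structured matrix completion*, IEEE Trans. Inform. Theory, 60 (2014), pp. 6576–6601.

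[10] M. Christandl and G. Mitchison, *The spectra of quantum states and the Kronecker coefficients of the symmetric group*, Comm. Math. Phys., 261 (2006), pp. 789–797.

[11] H. Derksen, *The G-stable rank for tensors and the cap set problem*, Algebra Number Theory, 16 (2022), pp. 1071–1097.

[12] M. Fazel, T. K. Pong, D. Sun, and P. Tseng, *Hankel matrix rank minimization with applications to system identification and realization*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 946–977.

[13] M. Fiedler, *Hankel and Loewner matrices*, Linear Algebra Appl., 58 (1984), pp. 75–95.

[14] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity, 26 (2010), pp. 629–640.

[15] C. Franks, T. Soma, and M. X. Goemans, *Shrunk subspaces via operator Sinkhorn iteration*, in Proceedings of SODA, 2023.

[16] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, *Operator scaling: Theory and applications*, Found. Comput. Math., 20 (2020), pp. 223–290.

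[17] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84–106.

[18] U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 71 (1993), pp. 889–925.

[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[20] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[21] M. Keyl and R. F. Werner, *Estimating the spectrum of a density operator*, Phys. Rev. A, 64 (2001), 052311.

[22] S. Negahban and M. J. Wainwright, *Restricted strong convexity and weighted matrix completion: Optimal bounds with noise*, J. Mach. Learn. Res., 13 (2012), pp. 1665–1697.

[23] B. Recht, M. Fazel, and P. A. Parrilo, *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization*, SIAM Rev., 52 (2010), pp. 471–501.

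[24] Y. Sun, S. Oymak, and M. Fazel, *System identification via nuclear norm regularization*, arXiv:2203.16673, 2022.
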